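# Random Signs and Exact Learning of Constant Depth Majority Networks with Any Layered Skeleton of Large Fan-In

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an adversary choose a layered network of constant depth on at most $n$ nodes, in which every gate has odd fan-in at least $n^\gamma$ for a constant $\gamma>0$. Widths, fan-outs and overlaps between gates are unrestricted. Give each wire an independent uniform weight $\pm1$ and each gate threshold zero. We show that, for all but an inverse polynomial fraction of the weights, the network can be identified exactly in polynomial time from uniformly distributed labeled examples. The learner is not given the skeleton and makes no membership queries. It recovers every gate, wire and weight, up to renaming and negating hidden gates. Candidate gates are found from low-degree statistics, sharpened by demodulating the labels, and certified by a test based on a Gowers norm.

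## 1 INTRODUCTION

Constant depth perceptron networks can compute pseudorandom functions under standard assumptions [15], so an efficient learner needs some restriction on its target. The classical restriction concerns the skeleton. In a $\mu$-network every node has one outgoing wire, which makes the inputs of each gate independent under a product distribution. Goldman, Kearns and Schapire [6] and Schapire [17] used this independence to learn read-once formulas. Marchand and Hadjifaradji [13] used it to identify constant depth $\mu$-perceptron networks with weights in $\{-1,0,+1\}$ exactly, skeleton included.

We show that exact identification survives arbitrary overlap when the signs of the weights are generic. Our algorithm handles every layered skeleton of constant depth whose fan-ins are odd and at least $n^\gamma$, for almost all choices of signs. This covers trees, sparse graphs, overlapping local receptive fields, fully connected layers of any polynomial widths, and any layered mixture of these. We assume zero thresholds and uniform inputs, so the result does not contain that of [13]. The exponent of the running time depends on the depth and on $\gamma$.

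Earlier methods for overlapping networks recover one hidden layer [10], the lowest layer of a network with high thresholds [5], or a generative network whose sparse skeleton is itself random [1]. The closest work is that of Daniely, Srebro and Vardi [3]. They approximate random fully connected networks of constant depth with Lipschitz activations, under any distribution on the sphere, to error $\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$. Random sign networks of superlogarithmic depth are hard for statistical queries [4].

An adversarial skeleton raises three difficulties. Influences and fan-ins can vary by polynomial factors. A deep gate can resemble a bottom gate in low-degree statistics. Finally, the gates already found are dependent, so they cannot simply serve as new input variables as in [13, 17]. Our main contributions address these in turn: a comparison between low-degree influences (Lemma 3), a high-frequency test that is sound for all candidates at once (Lemma 8), and a signed reweighting of the examples that simulates independent gates (Lemma 10). The random contraction in Lemma 5 comes from [12, 18]. Refining an estimate over increasing frequencies is familiar from sparse Fourier algorithms [8].

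## 2 DEFINITIONS

Fix constants $d\ge1$ and $0<\gamma<1$. A *skeleton* has at most $n$ nodes, arranged in an input layer and at most $d$ layers of gates. The last layer is a single output gate, and every other gate feeds at least one gate. Gate $u$ reads a set $A_u$ of nodes in the preceding layer, and $s_u=|A_u|$ is odd and at least $n^\gamma$.

A *signing* gives each wire a weight $\pm1$. The *row* $w_u$ holds these weights on $A_u$ and zeros elsewhere. On input $x$ from the preceding layer, the gate outputs $h_u(x)=\mathrm{sign}(w_u\cdot x)$. Signings are uniformly random throughout.

The learner knows $n,d,\gamma$ and receives examples $(x,f(x))$, where $x$ is a uniform $\pm1$ vector and $f$ is the network's output. It *exactly identifies* the network if it returns it up to permuting gates within layers and negating all wires into and out of a hidden gate. A *query* asks for $E[f\varphi]$ within a tolerance $n^{-O(1)}$, for an efficiently computable $|\varphi|\le1$ [11]. Running times count operations on real numbers. We take $n$ large and put
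$$\rho=n^{-\gamma/2},\qquad \eta=\rho^{1/10},\qquad k=2d .$$
Let $r$ be an odd constant with $\eta^{r-7}\le n^{-d}$.

Set $p=1$ at the output and $p_j=\sum_{u:j\in A_u}p_u/s_u$ at other nodes $j$. Every nonzero $p_j$ lies in $[n^{-d},1]$, and $p_u>0$ for every gate.

For the first layer we use the following notation. There are $n_0$ inputs and $m$ gates, with weight matrix $W$. We write $H=(h_1,\dots,h_m)$ and $f=F\circ H$, where $F$ is the rest of the network. The matrix $\Omega$ has unit rows $\omega_u=w_u/\sqrt{s_u}$ and columns $c_j$. We put $a_{uj}=\omega_{uj}^2\le\rho^2$.

For a power series $Q=\sum q_\alpha t^\alpha$, define
$$\|Q\|_K^2=\sum_{|\alpha|\le K}\alpha!\,|q_\alpha|^2=\sum_{l\le K}\|\nabla^lQ(0)\|_{\rm Frob}^2/l!\,.$$
This seminorm is rotation invariant. For fixed $K$,
$$\|QR\|_K\lesssim\|Q\|_K\|R\|_K,\qquad \sum_j\|\partial_jQ\|_K^2\lesssim\|Q\|_{K+1}^2,$$
where $\lesssim$ hides factors independent of $n$ and of the skeleton. We write $\partial_y=\sum_j y_j\partial_j$, and $\mathrm{ml}\,Q$ for the multilinear part of $Q$.

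A function $g$ on the cube has the polynomial $g[t]=\sum_S\hat g(S)t^S$, which defines $\|g\|_K$ and $\partial_yg$. Products in $x$ are pointwise, and products in $t$ are formal. If $J$ is multilinear and $g$ is a fixed univariate series, then
$$\|g(\omega_u\cdot t)J-\mathrm{ml}(g(\omega_u\cdot t)J)\|_K\lesssim\rho\|J\|_K. \tag{1}$$
Indeed, the square of the left side is at most $\sum_j\|\partial_j^2(gJ)\|_{K-2}^2$, and $\partial_j^2(gJ)=\omega_{uj}^2g''J+2\omega_{uj}g'\partial_jJ$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over skeletons and indices. We intersect polynomially many such events freely. We write $X\prec\lambda$, or $X=O_\prec(\lambda)$, if $|X|\le n^\epsilon\lambda$ w.o.p. for every fixed $\epsilon>0$. For a series or a function, this means $\|X\|_K\prec\lambda$ for every fixed $K$.

Two standard facts will be used repeatedly [16, Chapters 5 and 9].

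*Hypercontractivity.* If $X$ is a vector-valued polynomial of bounded degree in independent uniform signs, then $\|X\|_{L^q}\lesssim\|X\|_{L^2}$ for fixed $q$. Hence $\|X\|\prec\|X\|_{L^2}$. We may count the product of all signs in a row as one more variable. Any $s_u$ of these $s_u+1$ signs are independent, so moments of bounded order are unaffected.

*Majority.* The Fourier coefficient $\mu(S)$ of majority on $s$ variables vanishes for even $|S|$. For fixed $l=|S|$,
$$s^{l/2}\mu(S)=\sigma^{(l)}(0)+O(1/s),\qquad \sigma(z)=\sqrt{2/\pi}\int_0^ze^{-y^2/2}\,dy,$$
and $\sigma^{(l)}(0)\ne0$ for odd $l$. For every fixed $D$ and all $S$, $|\mu(S)|\lesssim s^{-\min(|S|,\,s+1-|S|,\,D)/2}$.

Finally, a complex symmetric function $\Phi$ of $s$ signs is *tame* if $\|\Phi\|_{L^2}\le n$ and $|\hat\Phi(S)|\lesssim s^{-\min(|S|,\,s-|S|,\,D)/2}$ for every fixed $D$. Majority is tame.

## 3 THE LEARNING ALGORITHM

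The algorithm works from the inputs upward. Lemmas 1–4 describe the low-degree part of $f$. Lemmas 5–7 produce a list containing every row of the first layer, and Lemmas 8–9 remove everything else. Lemma 10 lets us repeat this on the next layer.

At low degree, a random layer acts like the substitution $z=\sigma(\Omega t)$. Write $P^\sigma(z)=P[\sigma(z_1),\dots,\sigma(z_m)]$.

**Lemma 1** *Let $P$ be a bounded function on $\{\pm1\}^m$, possibly random but independent of $W$. Let $\lambda,\lambda_u\ge n^{-O(1)}$ be deterministic.*

1. *If $P=O_\prec(\lambda)$, then $(P\circ H)[t]=\mathrm{ml}\,P^\sigma(\Omega t)+O_\prec(\rho\lambda)$.*
2. *If also $P$ ignores gate $u$, and $g(x)=\Phi((w_{uj}x_j)_{j\in A_u})$ with $\Phi$ tame, then*
$$(g\cdot(P\circ H))[t]=\mathrm{ml}\big(g[t]\,(P\circ H)[t]\big)+O_\prec(\rho\lambda).$$
3. *Suppose $\partial_uP=O_\prec(\lambda_u)$ for all $u$, and let $\Omega^j$ be $\Omega$ with column $j$ set to zero. Then*
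$$\partial_j(P\circ H)[t]=\mathrm{ml}\,(\partial_{c_j}P^\sigma)(\Omega^jt)+O_\prec\Big(\rho\big(\textstyle\sum_ua_{uj}\lambda_u^2\big)^{1/2}\Big).$$

**Proof:** Condition on $P$. Expanding each gate gives
$$\widehat{P\circ H}(S)=\sum_T\hat P(T)\sum_{\triangle_{u\in T}S_u=S}\ \prod_{u\in T}\mu(S_u)\,w_u^{S_u},$$
where the $S_u\subseteq A_u$ have odd size. Distinct terms are distinct monomials in $W$. The second moment of any subsum is therefore $\sum_T\hat P(T)^2$ times the probability of the corresponding families $(S_u)$, with the $S_u$ drawn independently according to $\mu(S_u)^2$.

We first truncate the sum. Let $R_u(y)=\sum_S\mu(S)^2y^S$, so $|R_u|\le1$. For fixed $q$,
$$\|R_u\|_{L^q}\lesssim\rho. \tag{2}$$
Indeed, the terms with $\min(|S|,s_u-|S|)\le q$ have $L^2$ norm $O(\rho)$ and are hypercontractive. The sum of the others is bounded by 1 and has $L^2$ norm $O(\rho^q)$.

If $|T|>D$, Hölder's inequality gives
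$$\Pr[\triangle S_u=S]=E\Big[y^S\prod_{u\in T} R_u(y)\Big]\lesssim\rho^D.$$
Call $S_u$ *small* if $|S_u|\le D$ and *large* if $|A_u\setminus S_u|\le D$. For $|T|\le D$, the families with symmetric difference $S$ that contain a set of neither kind also have probability $O(\rho^D)$, because that set is determined by the others. Taking $D$ large, we may discard all these terms, with an error and a failure probability below any prescribed power of $1/n$. What remains is hypercontractive, so second moments suffice.

Call a remaining family *good* if its sets are small and disjoint. The good families sum to $\mathrm{ml}\,P^\sigma(\Omega t)$, up to a factor $1+O(\rho^2)$ in each term. A set is large with probability $O(1/s_u)$. Two sets are small and meet with probability $O(\rho^2)$. Thus the error has second moment $O(\rho^2\|P\|_D^2)$, which proves 1.

For 2, add a set $S_u$ with weight $|\hat\Phi(S_u)|^2$. The truncation bounds lose at most $n^2$, and the small and large sets have total weight $O(1)$. If $S_u$ is large and the symmetric difference has bounded size, some other set is large. So the families that are not good again have weight $O(\rho^2)$. The good ones give the stated product, by 1.

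For 3, only families with $j\in S_u$ for some $u$ contribute. The set $S_u$ is retained and contains $j$ with probability $O(a_{uj})$. Given such an $S_u$, the family is retained, has bounded symmetric difference and is not good with probability $O(\rho^2)$. Hence the error has second moment $O(\rho^2\sum_ua_{uj}\|\partial_uP\|_D^2)$. □

**Lemma 2** *For a deterministic series $Q$, let $Y=\mathrm{ml}\,Q(\Omega t)$. For fixed $K$,*
$$\|Y\|_K^2=(1+O_\prec(\rho))\|Q\|_K^2,\qquad \|\partial_jY\|_{K-1}\prec\rho\|Q\|_{K}.$$
*The same holds if one or two columns of $\Omega$ are set to zero.*

**Proof:** We may take $Q$ homogeneous of degree $l\le K$, with tensor $\mathcal Q=\nabla^lQ$. For $S=\{j_1,\dots,j_l\}$, the coefficient of $t^S$ is $Y_S=\mathcal Q(c_{j_1},\dots,c_{j_l})$, and
$$V_S:=E\,Y_S^2=\sum_{u_1,\dots,u_l}\mathcal Q_{u_1\dots u_l}^2\,a_{u_1j_1}\cdots a_{u_lj_l}.$$
Since $\sum_ja_{uj}=1$ and $a_{uj}\le\rho^2$,
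$$\sum_SV_S=(1+O(\rho^2))\|Q\|_K^2,\qquad \sum_{S\ni j}V_S\lesssim\rho^2\|Q\|_K^2.$$
These estimates are unaffected by zeroing two columns. Coefficients of disjoint sets are independent, and otherwise $\mathrm{Cov}(Y_S^2,Y_{S'}^2)\lesssim V_SV_{S'}$. So $\|Y\|_K^2$ has variance $O(\rho^2\|Q\|_K^4)$. Hypercontractivity gives both claims. □

The next lemma shows that degree $2d$ already captures a constant fraction of any bounded-degree influence. This constant will enter the exponent of the running time.

**Lemma 3** *Let $f$ have depth $d'\le d$, and fix $K$. For inputs $j\ne j'$ and a deterministic vector $y$, w.o.p.:*

1. *$\partial_jf=O_\prec(\sqrt{p_j})$ and $\partial_{j'}\partial_jf=O_\prec(\rho\sqrt{p_j})$.*
2. *$\|\partial_jf\|_{2d'}^2\gtrsim p_j$.*
3. *$\|\partial_yf\|_K^2\lesssim\|\partial_yf\|_{2d'}^2+O_\prec(\rho)\sum_jy_j^2p_j$.*

**Proof:** We induct on $d'$, starting from a single variable at depth 0, where the claims are trivial. Let $Q=F^\sigma$. For any vector $b$,
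$$\partial_bQ=\sigma'(0)(\partial_bF)^\sigma+\sum_ub_u\big(\sigma'(z_u)-\sigma'(0)\big)(\partial_uF)^\sigma .$$
The first summand has no positive even exponent. In summand $u$, only $z_u$ has one. The summands are thus orthogonal. Since $\sigma'(0)$ and $\sigma'''(0)$ are nonzero, for $K\ge2$ we get
$$\|\partial_bQ\|_K^2\asymp\|\partial_bF\|_K^2+\sum_ub_u^2\|\partial_uF\|_{K-2}^2. \tag{3}$$

The entries of $c_j$ have independent signs, and $\sum_ua_{uj}p_u=p_j$. By induction and hypercontractivity, $\partial_{c_j}Q=O_\prec(\sqrt{p_j})$. Lemma 1(3) and Lemma 2, applied conditionally on $F$ and $c_j$, now give 1.

The inner product $\langle\partial_jf,\partial_{j'}f\rangle_K$ involves only monomials avoiding $t_j$ and $t_{j'}$. Condition on $F,c_j,c_{j'}$ and polarize Lemma 2. This gives, also for $j=j'$,
$$Z_{jj'}:=\langle\partial_jf,\partial_{j'}f\rangle_K-\langle\partial_{c_j}Q,\partial_{c_{j'}}Q\rangle_K\prec\rho\sqrt{p_jp_{j'}}.$$
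Multiplying the columns of $W$ by independent signs $\epsilon_j$ preserves its law and multiplies $Z_{jj'}$ by $\epsilon_j\epsilon_{j'}$. Hypercontractivity in these signs yields
$$\|\partial_yf\|_K^2=\|\partial_{\Omega y}Q\|_K^2+O_\prec(\rho)\sum_jy_j^2p_j. \tag{4}$$

For 2, take $y$ to be the basis vector $e_j$ and $K=2d'$, and keep the last term of (3).

For 3, put $b=\Omega y$, which is independent of $F$. By induction, $\|\partial_uF\|_K\lesssim\|\partial_uF\|_{2d'-2}$ and
$$\|\partial_bF\|_K^2\lesssim\|\partial_bF\|_{2d'-2}^2+O_\prec(\rho)\sum_ub_u^2p_u .$$
Also $b_u^2\prec\sum_ja_{uj}y_j^2$, so $\sum_ub_u^2p_u\prec\sum_jy_j^2p_j$. Apply (3) and (4) at degrees $K$ and $2d'$. □

We can now isolate the contribution of a gate. Put $J_u=(\partial_uF)\circ H$.

**Lemma 4** *The following hold w.o.p.*

1. *$\sqrt{p_u}\lesssim\|J_u\|_k\prec\sqrt{p_u}$, and $\|J_u\|_K\lesssim\|J_u\|_k$ for fixed $K$.*
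2. *$\partial_yJ_u=O_\prec(\rho\sqrt{p_u})$ when $y$ is any $e_j$ or any $\omega_{u'}$. Also $\omega_u\cdot\omega_{u'}\prec\rho$ for $u\ne u'$.*
3. *For a nonempty set $T$ of boundedly many gates,*
$$f[t]=G_T[t]+\sum_{u\in T}\sigma(\omega_u\cdot t)J_u[t]+O_\prec\big(\rho\max_{u\in T}\sqrt{p_u}\big).$$
*Here $|G_T|\le1$, and any fixed number $l$ of derivatives of $G_T$ along vectors $\omega_u$, $u\in T$, give $O_\prec(\rho^l)$.*

**Proof:** Lemmas 1 and 2 give $\|J_u\|_K^2=\|(\partial_uF)^\sigma\|_K^2+O_\prec(\rho p_u)$. Since $\|P^\sigma\|_K\asymp\|P\|_K$, Lemma 3 implies 1. The same two lemmas give 2 for $y=e_j$. The bound on $\omega_u\cdot\omega_{u'}$ is Hoeffding's inequality.

Let $G$ be multilinear and independent of rows $u_1,\dots,u_l$, which need not be distinct. In each coefficient of $\partial_{\omega_{u_1}}\cdots\partial_{\omega_{u_l}}G$, terms that differentiate different sets of variables are orthogonal. Hence
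$$\|\partial_{\omega_{u_1}}\cdots\partial_{\omega_{u_l}}G\|_K\prec\rho^l\|G\|_{K+l}. \tag{5}$$
This proves 2 for $y=\omega_u$. For $u'\ne u$, the function $J_u$ is a function independent of $w_{u'}$ plus $h_{u'}\cdot((\partial_{u'}\partial_uF)\circ H)$. The second summand is $O_\prec(\rho\sqrt{p_u})$ by Lemmas 1–3, and (5) applies to the first.

For 3, let $F_T$ be the average of $F$ over the coordinates in $T$, and let $G_T=F_T\circ H$. The difference $F-F_T-\sum_{u\in T}z_u\partial_uF$ contains only monomials of $F$ meeting $T$ at least twice, with bounded multipliers. By Lemma 3 it is $O_\prec(\rho\max_T\sqrt{p_u})$, and so is its composition with $H$. Apply Lemma 1(2) and (1) to each $h_uJ_u$, and (5) to $G_T$. □

Taking $T=\{u\}$ gives
$$\partial_{\omega_u}^rf[t]=\sigma^{(r)}(\omega_u\cdot t)J_u[t]+O_\prec(\rho\sqrt{p_u}). \tag{6}$$

In the routines below, to *guess* means to try all of polynomially many possibilities. A bounded number of real parameters can be guessed to any inverse polynomial accuracy. A branch that violates the stated size bounds is dropped.

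**Lemma 5** *A randomized polynomial time routine **Find-Directions** uses queries to list vectors so that, w.o.p., each $\omega_u$ is within $O(\rho^{1/2})$ of a listed vector.*

**Proof:** Fix $u$ and drop the subscript. Query all Fourier coefficients up to a sufficiently large constant degree. Let $J^\perp$ be $J[t]$ composed with the projection onto $\omega^\perp$. Since $\|J-J^\perp\|_K\le\|\partial_\omega J\|_K$, equation (6) holds with $J^\perp$ in place of $J$. Let $Z$ be its error term, including the query errors.

*Choosing a probe.* Consider the vectors $e_j$ for $j\notin A$, and $(w_je_j-w_{j'}e_{j'})/\sqrt s$ for $j<j'$ in $A$. Their outer products sum to $I-\omega\omega^{\mathsf T}$. A *probe* $\Delta$ is an ordered product of at most $k$ derivatives along these vectors. For any fixed $K$, Lemma 4 gives
$$\sum_\Delta(\Delta J^\perp)(0)^2\ge\|J^\perp\|_k^2\gtrsim\|J\|_k^2\gtrsim\sum_\Delta\Big(\|\Delta J^\perp\|_K^2+\rho^{-1}\|\Delta Z\|_K^2+n^{-2k}p\Big).$$
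Some probe satisfies this inequality term by term. Guess it. With $g=\Delta f[t]$ and $b=(\Delta J^\perp)(0)$, we have $|b|\ge n^{-O(1)}$ and
$$\partial_\omega^rg=\sigma^{(r)}(\omega\cdot t)\,\Delta J^\perp+\Delta Z,\qquad \|\Delta J^\perp\|_K\lesssim|b|,\qquad\|\Delta Z\|_K\lesssim\rho^{1/2}|b|. \tag{7}$$
Guess $b$.

*Isolating a rank-one matrix.* There is a polynomial $\Gamma(X)=\sum_l\Gamma_lX^l$ with
$$\Gamma(d/dz)\,\sigma^{(r)}(z)=z^{2r}/(2r)!+O(z^{2r+1}).$$
Otherwise a nonzero linear functional on Taylor polynomials of degree $2r$ would vanish on every derivative of $\sigma^{(r)}$. The Gaussian $\sigma'$ would then satisfy a nontrivial linear differential equation with constant coefficients, which its Fourier transform rules out. We take $K$ large in terms of $r$ and $\deg\Gamma$.

For $Y=(Y_l)$ in $\mathcal H=\bigoplus_{l\le\deg\Gamma}(\mathbb R^{n_0})^{\otimes(r+l)}$, define
$$\mathcal T(Y)=b^{-1}\sum_l\nabla^{3r+l}g(0)(Y_l,\cdot).$$
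This is a symmetric matrix on $(\mathbb R^{n_0})^{\otimes r}$. Put $a=\omega^{\otimes r}$ and $Y(v)=(\Gamma_lv^{\otimes(r+l)})_l$. By (7), the linear map $Y\mapsto\mathcal T(Y)a$ has Frobenius norm at most a constant $L$, and
$$\|\mathcal T(Y(\omega))-aa^{\mathsf T}\|_{\rm Frob}\lesssim\rho^{1/2}.$$

*A vector of constant correlation.* Let $\Sigma=\sum_Y\mathcal T(Y)^2$, summed over an orthonormal basis of $\mathcal H$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $4L^2$. Since $a^{\mathsf T}\Sigma a\le L^2$, we have $\|\Pi a\|^2\ge3/4$.

Draw a standard Gaussian $Y\in\mathcal H$, and let $y$ be a top unit eigenvector of $\Pi\mathcal T(Y)\Pi$. If $Y_*$ is the component of $Y$ along $Y(\omega)$, this matrix equals
$$\frac{Y_*}{\|Y(\omega)\|}\big((\Pi a)(\Pi a)^{\mathsf T}+o(1)\big)+X,$$
where $X$ is independent of $Y_*$ and $\|E X^2\|\le4L^2$.

A centered Gaussian symmetric $N\times N$ matrix satisfies $\Pr[\|X\|\ge\tau]\le2N\exp(-\tau^2/(2\|EX^2\|))$ [19]. So $\|X\|=O(\sqrt{\log n})$ with probability at least $1/2$. For any constant $C_0$, we have $Y_*\ge C_0\sqrt{\log n}$ with probability $n^{-O(1)}$. When both events occur with $C_0$ large, $y$ lies in the range of $\Pi$ and $|y\cdot a|\ge1/2$. Polynomially many draws produce such a $y$ w.o.p.

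*Solving for the direction.* Guess $y\cdot a$ and define
$$\Psi(v)=(y\cdot a)^{-1}\big(\mathcal T(Y(v))y\big)(v^{\otimes(r-1)},\cdot).$$
Then $\Psi(\omega)=\omega+O(\rho^{1/2})$. Moreover $\Psi(v)=M(Y(v)\otimes v^{\otimes(r-1)})$ for a known matrix $M$. Its Frobenius norm is $O(1)$, because $y^{\mathsf T}\Sigma y\le4L^2$. The argument of $M$ is $\Lambda$-Lipschitz on the unit ball, for a constant $\Lambda$.

Let $\Pi'$ project onto the left singular vectors of $M$ with singular value above $1/(2\Lambda)$. It has bounded rank, so we can guess $v_0=\Pi'\omega$. Iterate $v\mapsto v_0+(I-\Pi')\Psi(v)$, projecting onto the unit ball each time. Each step halves the distance to $\omega$, up to an additive $O(\rho^{1/2})$. List the result after $O(\log n)$ steps. □

For a gate of large fan-in, this accuracy still leaves many weights undetermined. To find them, we use the jump of $f$ across the hyperplane $w_u\cdot x=0$. Define
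$$\mathcal S_\xi(x)=f(x)\sin(\xi\cdot x),\qquad \mathcal C_\xi(x)=f(x)\cos(\xi\cdot x).$$

A *short combination* is a vector $y=\sum_{u\in U}\kappa_uw_u+\zeta$, where $|U|=O(1)$ and $\kappa_u\in\{\pm\frac12,\pm1\}$. The vector $\zeta$ has $O(\log^2n)$ nonzero entries, each a bounded multiple of $\frac12$. Set $\kappa_u=0$ outside $U$.

The rows are nearly orthogonal, and a nonzero short combination has length at least $\frac12$. So $\sum_U\|w_u\|+\sum_j|\zeta_j|\lesssim\|y\|\log^2n$ for $y\ne0$. Lemma 4(2) therefore gives, simultaneously for all short combinations and all gates $u$,
$$\partial_yJ_u=O_\prec(\rho\sqrt{p_u}\,\|y\|),\qquad y\cdot\omega_u=\kappa_u\sqrt{s_u}+O_\prec(\rho\|y\|). \tag{8}$$

**Lemma 6** *Fix a gate with row $w$ and fan-in $s$, and a frequency $\theta\in[\eta^{-2}/(4\sqrt s),\pi/8]$. Let $Q=\mathcal S_{\theta w}$ and $\beta=\|Q\|_k$. Then w.o.p.:*

1. *$\beta\gtrsim n^{-(d+1)/2}$.*
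2. *For all $\xi=\theta w+y$ with $\|y\|\le\eta$, both $\|\mathcal S_\xi-Q\|_{k+2}$ and $\|\mathcal C_\xi+(y\cdot x)Q\|_{k+1}$ are $o(\eta^{3/2}\beta)$.*
3. *For all $y$, $\|(y\cdot x)Q\|_{k+1}\ge\beta(\|y\|-N(y))$, where $N^2$ is a positive semidefinite form of trace $O(1)$. For short combinations not using $w$, $N(y)=o(\|y\|)$.*

**Proof:** For odd integers $z$, the Dirichlet integral gives
$$\mathrm{sign}(z)=\frac1{\pi i}\,\mathrm{p.v.}\!\int_{-\pi/2}^{\pi/2}\frac{e^{i\phi z}}{\sin\phi}\,d\phi .$$
Let $z$ be a sum of $s$ signs. Each degree-$l$ coefficient of $\mathrm{sign}(z)e^{i\theta z}$ then equals
$$\frac1{\pi i}\,\mathrm{p.v.}\!\int_{-\pi/2}^{\pi/2}\frac{g_l(\theta+\phi)}{\sin\phi}\,d\phi,\qquad g_l(\psi)=\cos^{s-l}\psi\,(i\sin\psi)^l .$$
Put $B=\sqrt{2/(\pi s)}/\sin\theta$. There are three ranges of $l$.

- For bounded $l$, both $g_l$ and $g_l'$ are $n^{-\omega(1)}$ on the range of integration outside $|\psi|\le\theta/2$. Inside, $1/\sin\phi=-(1+O(|\psi|/\theta))/\sin\theta$. Rescaling $\psi$ by $\sqrt s$ gives the value $iBs^{-l/2}(E(i\mathcal Z)^l+O(\eta^2))$, with $\mathcal Z$ standard Gaussian.
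- For bounded $l'=s-l$, the range $|\phi|\le\pi/8$ is negligible. The rest contributes $O(s^{-(l'+1)/2})=O(Bs^{-l'/2})$.
- If $\min(l,s-l)\ge D$, the value is $O(\max|g_l'|)=O(s^{(3-D)/2})$.

Thus $\mathrm{sign}(z)e^{i\theta z}/B$ is tame.

Write $f=G+\mathrm{sign}(w\cdot x)J$, with $G$ and $J$ independent of $w$. Each coefficient of $Ge^{i\theta w\cdot x}$ has second moment at most $\cos^{2s}\theta=n^{-\omega(1)}$. By Lemma 1(2) and (1),
$$(fe^{i\theta w\cdot x})[t]=iB\Big(e^{-(\omega\cdot t)^2/2}J[t]+O_\prec(\eta^2\sqrt p)\Big). \tag{9}$$
The exponential factor is an invertible series. Lemma 4 therefore gives $\beta\asymp B\|J\|_k$, which proves 1. It also gives $\|Q\|_K\lesssim\beta$ for fixed $K$, and $\mathcal C_{\theta w}=O_\prec(\eta^2\beta)$.

By duality and hypercontractivity, $\|(y\cdot x)g\|_K\lesssim\|y\|\,\|g\|_{K+1}$ for every $g$. Expand $e^{iy\cdot x}$ to a constant order $D$ with $\eta^D\le\eta^2n^{-d-1}$. The remainder has $L^2$ norm $O(\eta^D)$. Multiplying by $fe^{i\theta w\cdot x}$ and taking real and imaginary parts proves 2.

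For 3, observe that $((y\cdot x)Q)[t]=\mathrm{ml}((y\cdot t)Q[t])+\partial_yQ[t]$. Expanding the square gives
$$\|\mathrm{ml}((y\cdot t)Q[t])\|_{k+1}^2=\|y\|^2\beta^2+\|\partial_yQ\|_{k-1}^2-2\sum_jy_j^2\|\partial_jQ\|_{k-1}^2 .$$
So we may take
$$N(y)^2=9\beta^{-2}\Big(\|\partial_yQ\|_{k+1}^2+\sum_jy_j^2\|\partial_jQ\|_{k+1}^2\Big).$$
Its trace is $O(\|Q\|_{k+2}^2/\beta^2)=O(1)$. For short combinations not using $w$, equations (8) and (9) give $N(y)\prec\eta^2\|y\|$. □

**Lemma 7** *A polynomial time routine **Find-Weights** uses queries to turn the list of Lemma 5 into a list of vectors in $\{-1,0,1\}^{n_0}$ that w.o.p. contains every row $w_u$.*

**Proof:** Guess $s$ and a listed vector $v$ close to $\omega$. Start with $\theta=\eta^{-2}/\sqrt s$ and $\xi=\eta^{-2}v$. Then $y=\xi-\theta w$ has length at most $\eta$. We maintain this bound while increasing $\theta$.

Query the low-degree coefficients of $\mathcal S_\xi$ and $\mathcal C_\xi$. Let $M$ map a vector $y'$ to the coefficients of $(y'\cdot x)\mathcal S_\xi/\|\mathcal S_\xi\|_k$ of degree at most $k+1$. By Lemma 6(2), the coefficients of $\mathcal C_\xi$ determine $My$ within $\eta^{3/2}$. By Lemma 6(3), all but $O(1)$ singular values of $M$ are at least $1/2$.

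Solve for the components of $y$ along the corresponding right singular vectors, and guess the other components. This determines $\theta w$ within $O(\eta^{3/2})$. We may now multiply both $\theta$ and the new estimate by any factor up to $\eta^{-1/3}$.

After a constant number of rounds we reach $\theta=\pi/8$, with polynomially many branches. Rounding $\xi/\theta$ gives $w$. □

The list can contain many false candidates, and they depend on the network. We therefore need a test that is sound for every candidate simultaneously.

**Lemma 8** *Fix $C$. With probability at least $1-n^{-C}$, every $v\in\{-1,0,1\}^{n_0}$ with $\|\mathcal S_{\pi v/8}\|_k\ge n^{-d-2}$ is a short combination.*

**Proof:** For such a $v$, some $|S|\le k$ satisfies $|E f\varphi|\ge n^{-O(1)}$, where $\varphi(x)=x^Se^{i\pi v\cdot x/8}$. Every fourth multiplicative derivative of $\varphi$ equals 1, as one checks coordinate by coordinate. Four applications of Cauchy–Schwarz therefore give, for real $g$, the Gowers norm bound [7]
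$$|E\,g\varphi|^{16}\le E\prod_{a\in\{0,1\}^4}g(x^{(a)}),\qquad x^{(a)}=x\,y_1^{a_1}\cdots y_4^{a_4}. \tag{10}$$
Here $x,y_1,\dots,y_4$ are independent and uniform, and their products are coordinatewise. The right side does not involve $v$.

Take $g=F_>\circ H$, where $F_>$ is the part of $F$ above degree $D$. The sixteen points are pairwise independent. So, w.o.p., their normalized inner products on every $A_u$ are at most $\rho^{1/2}$ in absolute value. Fix such points and $F$, and average over $W$.

We use the multivariate Berry–Esseen theorem [2]. In fixed dimension, a sum of independent centered vectors $X_j$ with total covariance $V$ matches its Gaussian on convex sets within $O(\sum_jE\|V^{-1/2}X_j\|^3)$. For the sixteen sums $\omega_u\cdot x^{(a)}$, this error is $O(\rho)$ and $V=I+O(\rho^{1/2})$. Hence the sixteen values of $h_u$ are within $O(\rho^{1/2})$ of uniform.

The conditional mean of one value given the other fifteen is thus $O(\rho^{1/2})$. These conditional means are centered and independent over $u$. As in [14], it follows that the conditional expectation of $F_>(H(x^{(0)}))$ has $L^2$ norm $O(\rho^{D/2})$.

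Each $H(x^{(a)})$ is uniform, and all fixed moments of $F_>$ are bounded by hypercontractivity. By Hölder's inequality, the right side of (10) has expectation $O(\rho^{D/2})$. For a large constant $D$, Markov's inequality makes $F_>\circ H$ negligible for every $\varphi$ at once, except with probability $o(n^{-C})$.

Consequently some set $T$ of at most $D$ gates has $|E[\varphi\prod_Th_u]|\ge n^{-O(1)}$. Expand each sign function in its discrete Fourier series on $\{-s_u,\dots,s_u\}$. We obtain real numbers $\theta_u$ with
$$\prod_{j\notin S}\Big|\cos\Big(\frac{\pi v_j}8+\sum_{u\in T}\theta_uw_{uj}\Big)\Big|\ge n^{-O(1)}.$$
Call $j$ *regular* if the angle above is within $\pi/64$ of $\pi\mathbb Z$. All but $O(\log n)$ inputs are regular.

Partition the inputs into regions according to which of the sets $A_u$, $u\in T$, contain them. W.o.p., for every $T$, each region of size at least $\log^2n$ contains each possible sign pattern $(w_{uj})_{u\in T}$ at least a constant times $\log^2n$ times. Every pattern in such a region therefore occurs at a regular input. Compare two regular inputs $j,j'$ of such a region.

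- If their patterns are equal, then $v_j=v_{j'}$.
- If their patterns are opposite, then $v_j=-v_{j'}$.
- If the patterns differ only at $u$, with $w_{uj}=1$, then $\pi(v_j-v_{j'})/8+2\theta_u$ is within $\pi/32$ of $\pi\mathbb Z$. So $v_j-v_{j'}$ is an integer $2\kappa_u\in[-2,2]$ that depends only on $u$.

By the first and third facts, $v_j-\sum_u\kappa_uw_{uj}$ is constant on the regular inputs of the region. By the second, the constant is zero. The small regions and the irregular inputs account for $O(\log^2n)$ coordinates. □

The routine **Select** treats $v$ and $-v$ as the same candidate and writes $\bar v=v/\|v\|$. It keeps the candidates that pass two tests.

- *Test A:* $\|v\|^2\ge n^\gamma$ and $\|\mathcal S_{\pi v/8}\|_k\ge n^{-d-1}$.
- *Test B:* $\|\mathcal C_{\theta v}\|_{k+1}\le\eta^{3/2}\|\mathcal S_{\theta v}\|_k$ for every integer power of two $\theta\in[\eta^{-2}/(4\|v\|),\eta]$.

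It scans these survivors in decreasing order of $\mathrm{score}(v)=\|\partial_{\bar v}^rf\|_k$. It accepts $v$ unless $|\bar v\cdot\bar v'|\ge\eta$ for some $v'$ already accepted.

**Lemma 9** *Fix $C$. With probability at least $1-n^{-C}$, the rows are distinct up to sign, and **Select** returns exactly the rows, up to sign, from any list of vectors in $\{-1,0,1\}^{n_0}$ containing them.*

**Proof:** Assume the events of the preceding lemmas. All comparisons of queried quantities below have inverse polynomial slack, so query errors do not affect them.

Rows pass both tests by Lemma 6. By (6) and $\sigma^{(r)}(0)\ne0$, they have $\mathrm{score}(w_u)\gtrsim\sqrt{p_u}$.

Let $v$ be a survivor that is not a row. By Lemma 8 it is a short combination, with $U\neq\emptyset$ by Test A. Choose $u\in U$ maximizing $|\kappa_u|\sqrt{s_u}$, and negate $v$ if necessary so that $\kappa_u>0$. Put $y=v-\kappa_uw_u$.

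We claim that $\|y\|>\eta^3\sqrt{s_u}$. Suppose not. Then $\kappa_u=1$, because $v$ has integer entries, and so $\|y\|\ge1$. Test B includes a $\theta$ with $\eta/2\le\theta\|y\|\le\eta$. Lemma 6 gives
$$\|\mathcal C_{\theta v}\|_{k+1}\ge(\tfrac12-o(1))\,\eta\,\|\mathcal S_{\theta v}\|_k,$$
so $v$ fails the test. This proves the claim.

Put $\alpha_{u'}=\bar v\cdot\omega_{u'}$. By (8) and the claim, $\alpha_u^2\le1-\eta^6/5$. Near orthogonality gives $\sum_U\alpha_{u'}^2\le1+O_\prec(\rho)$. By the choice of $u$, every other $\alpha_{u'}^2$ is at most $\frac12+o(1)$.

Let $T=\{u'\in U:|\alpha_{u'}|\ge\eta\}$. Then $\bar v=\sum_T\alpha_{u'}\omega_{u'}+O(\eta)$, so $T$ is nonempty. Let $M$ be the largest score of a row in $T$.

Apply $\partial_{\bar v}^r$ to Lemma 4(3). On $G_T$, each derivative contributes a factor $O_\prec(\rho)$ or $O(\eta)$. Derivatives falling on a $J_{u'}$ are bounded by (8). Comparing the remaining terms with (6), we obtain
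$$\mathrm{score}(v)\le M\sum_T|\alpha_{u'}|^r+O_\prec(\rho)M+O(\eta^r)\le(1-\eta^6/6)M .$$
Thus each false survivor comes after a row with which its correlation is at least $\eta$. Distinct rows have correlation $O_\prec(\rho)$. By induction along the scan, every row is accepted and every false survivor is rejected. □

Let **Find-Layer** run **Find-Directions**, **Find-Weights** and **Select** in order. It recovers the first layer from queries under uniform inputs. To use it again, we must answer queries about $F$ under the uniform distribution, although $H(x)$ can be very far from uniform.

**Lemma 10** *For each fixed $C$, one can compute from $W$, in polynomial time, a real function $\psi$ with $|\psi|\le n^{O(1)}$ such that every deterministic $G:\{\pm1\}^m\to\mathbb R$ satisfies*
$$E_W\Big(E_x[\psi(x)G(H(x))]-E_zG(z)\Big)^2\le n^{-C}E_zG(z)^2,$$
*where $x$ and $z$ are uniform.*

**Proof:** We choose a large constant $D$, and then a much larger odd constant $q$. Let $\varphi_u$ be the degree-$q$ part of $h_u$, scaled so that $E_x[\varphi_uh_u]=1$. Its $L^2$ norm is $O(1)$. Write $\varphi_U$ and $h_T$ for products over sets of gates. For $|U|\le D$ and arbitrary $T$, set $M_{U,T}=E_x[\varphi_Uh_T]$.

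As in Lemma 1, $E_WM_{U,T}^2=E_y\prod_uR_u(y)$, where $R_u$ is now built from the squared coefficients of the factor belonging to $u$.

- For $u\in T\setminus U$, we have $|R_u|\le1$ and (2).
- For $u\in U\setminus T$, hypercontractivity makes every fixed moment norm of $R_u$ of order $O(\rho^q)$.
- For $u\in U\cap T$, we have $|R_u|=O(1)$.

Hölder's inequality gives, uniformly in $T$,
$$\|M_{U,T}\|_{L^2}\lesssim\rho^{(\min(|T\setminus U|,\,q)+q|U\setminus T|)/2}. \tag{11}$$

For $|T|\le D$, the entry $M_{T,T}$ has mean 1 and variance $O(\rho^2)$. To see this, note that $\varphi_uh_u$ is an even symmetric function of the signed inputs, with bounded norm. Its nonconstant coefficients are therefore $O(\rho)$. In every term of the variance some set is nonempty, and that set is determined by the others.

Truncating the majorities as in Lemma 1 makes hypercontractivity available. For $U\subsetneq T$ and $|T|\le D$, it gives
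$$M_{T,T}=1+O_\prec(\rho),\qquad M_{U,T}\prec\rho^{|T\setminus U|/2}.$$
Define $\lambda_\emptyset=1$, and solve the triangular system
$$\sum_{U\subseteq T}\lambda_UM_{U,T}=0\qquad(1\le|T|\le D).$$
By induction, w.o.p. all $|\lambda_U|\le\rho^{|U|/3}$. In that case let $\psi=\sum_{|U|\le D}\lambda_U\varphi_U$. If this bound fails or a diagonal entry vanishes, let $\psi=1$. The required entries of $M$ depend on the joint law of boundedly many integer sums, which dynamic programming computes exactly.

Let $\epsilon_T=E_x[\psi h_T]-\mathbf 1_{T=\emptyset}$. Outside an event of probability $n^{-\omega(1)}$, on which $|\epsilon_T|\le1$,
$$\epsilon_T=\sum_{U\not\subseteq T}\lambda_UM_{U,T}+\mathbf 1_{|T|>D}\sum_{U\subseteq T}\lambda_UM_{U,T}.$$
By (11), the first sum has $L^2$ norm $O(n^D\rho^{q/2})$. So does the second when $|T|>D+q$. When $D<|T|\le D+q$, the second sum has $O(1)$ terms, each of norm $O(\rho^{D/3})$. Our choice of $D$ and $q$ therefore makes $E\epsilon_T^2\le n^{-C}$ for every $T$.

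Negating row $u$ leaves $\psi$ unchanged and negates exactly those $\epsilon_T$ with $u\in T$. Hence the $\epsilon_T$ are orthogonal. The error in the lemma is $\sum_T\hat G(T)\epsilon_T$, and Parseval's identity finishes the proof. □

Let $H_l$ be the map computed by layer $l$, and let $\psi_l$ be its weight function from Lemma 10. For an example $x$, write $x^0=x$ and $x^l=H_l(x^{l-1})$.

**Algorithm LearnSkeleton**$(n,d,\gamma)$

1. Set $l=0$.
2. Run **Find-Layer** with the nodes of layer $l$ as its inputs. To answer a query $\varphi$, average
$$f(x)\,\varphi(x^l)\prod_{b=1}^{l}\psi_b(x^{b-1})$$
over fresh examples. Round the average to a freshly and uniformly shifted grid whose mesh is the query tolerance.
3. Give the returned rows a uniformly random order and uniformly random signs. Append them as layer $l+1$, and increase $l$.
4. If this layer has one gate, fix its sign by correlating the network with the labels, and return the network. Otherwise compute $\psi_l$ and go to step 2, giving up after $d$ layers.

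**Theorem 1** *Fix $d$, $\gamma$ and $C$, and let $n$ be sufficiently large. Consider any layered skeleton of depth at most $d$ on at most $n$ nodes, with odd fan-ins at least $n^\gamma$ and zero thresholds. For all but an $n^{-C}$ fraction of its signings, repeated runs of **LearnSkeleton** exactly identify the network from uniform examples with probability at least $1-\delta$. The time and number of examples are $n^{O(1)}\log(2/\delta)$, with an exponent depending only on $d$, $\gamma$ and $C$.*

**Proof:** Consider first an ideal run. It is given the correct lower layers, in random order and with random signs. Each query is answered by rounding its exact value under uniform inputs to the remaining network.

The random relabelings may be fixed in advance. Conditional on them, we still have a uniformly random signing of a fixed skeleton. By Lemmas 5, 7 and 9, all calls to **Find-Layer** succeed except with probability $n^{-C'}$, for any prescribed constant $C'$. Let $q=n^{O(1)}$ bound the number of queries, and let $\tau=n^{-O(1)}$ be their tolerance.

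At stage $l$, an ideal query $\varphi$ depends only on the learner's coins and on the network $F_l$ above layer $l$. It is therefore independent of layers $1,\dots,l$. Apply Lemma 10 to layer $l$ with $G=F_l\varphi$. Apply it next to layer $l-1$ with the function $\psi_l\cdot(G\circ H_l)$, and continue downward.

Choose the accuracies of the $\psi_b$ from the top down, so that each compensates for the polynomial bounds on those above it. By Chebyshev's inequality, the expectation in step 2 is then within $\tau n^{-C'}/q$ of $E_z[F_l\varphi]$, except with probability $n^{-C'}/q$. The averaged quantity is polynomially bounded, so polynomially many examples estimate it with the same accuracy and confidence.

Two numbers at distance $\epsilon$ round differently on a uniformly shifted grid of mesh $\tau$ with probability at most $\epsilon/\tau$; this device is used for statistical queries in [9]. The actual and ideal runs can thus be coupled to agree except with probability $O(n^{-C'})$.

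Take $C'=C+2$. By Markov's inequality, for all but an $n^{-C}$ fraction of signings, one run succeeds with probability at least $2/3$. Put each output in canonical form, working upward: negate hidden gates so that their first nonzero weight is $+1$, and sort the rows of each layer. The rows are distinct up to sign, so all successful runs give the same form. The most frequent output among $O(\log(2/\delta))$ runs is correct with probability at least $1-\delta$. □

The labels enter only through averages that are linear in $f$. Theorem 1 therefore also holds under independent classification noise of known rate $\nu<1/2$. One divides each average by $1-2\nu$ and takes $O((1-2\nu)^{-2})$ times as many examples.
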